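# Certifying Machine Learning Predictions in Asset Pricing When Expected Returns Are Persistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct forecast confidence intervals for expected returns that are valid for every machine learning method trained on an independent sample, including over-parametrized and inconsistent ones. Validity requires no smoothness, complexity bound or factor structure. The key assumption is a known bound $\Delta(j)$ on how far expected returns move in $j$ periods. We also assume bounded expected returns, serially independent errors with bounded kurtosis, and exogenous characteristics that are independent across stocks and have a time-invariant distribution. In a factor model with $T$ periods and $n\ge T^{2/3}$ effectively independent stocks, an accurate learner gives an interval of length of order $T^{-1/2}+\rho$, where $\rho=\min_b\{\Delta(b)+(nTb)^{-1/4}\}$. For an individual stock, under a mild growth condition, no uniformly valid interval improves on this order, even with a perfect learner. In that setting, the method-free interval of Liao, Ma, Neuhierl and Schilling can be reproduced with uniform validity if and only if $\sqrt T\rho\to0$.

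## 1 Introduction

Machine learning (ML) forecasts of expected returns have become routine inputs to portfolio choice (Gu et al., 2020). An investor who acts on them needs to know how wrong they may be. Liao, Ma, Neuhierl and Schilling (2024), henceforth LMNS, find that the leading error of a pooled ML forecast comes from the common factors. It has order $T^{-1/2}$ and does not depend on the ML method. This gives a simple forecast confidence interval (FCI), which we call the *benchmark interval*.

Their guarantee presumes that the learner works. It must minimize the least squares loss globally, approximate the true function closely, and have complexity $o(T^{1/2})$. These conditions do not describe a network with thousands of parameters trained by gradient steps on 240 months, and LMNS leave over-parametrized models as an open problem. Behind that problem is a broader question: *can the data certify an FCI, whatever the learner has done?*

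We answer this question for persistent expected returns. The expected return may be any bounded function of any number of characteristics, provided that it moves by at most a known amount $\Delta(j)$, in root mean square, over $j$ periods. Like LMNS, we take the characteristics to be exogenous and independent across stocks, and the errors to be serially independent. We further require a time-invariant distribution of characteristics, errors with bounded kurtosis, and an independent training sample. There are three results.

First, we construct an FCI with a finite-sample coverage bound that is the same for every learner. It covers individual stocks and portfolios, and allows arbitrary time-varying covariances across stocks.

Second, this interval is short when the learner happens to be good. Suppose returns follow a factor model, the learner estimates expected returns and loadings accurately, and $n\ge T^{2/3}$ stocks are effectively independent once the factors are hedged. The length is then at most of order

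$$T^{-1/2}+\rho,\qquad \rho:=\min_{1\le b\le T}\rho_b,\qquad \rho_b:=\Delta(b)+(nTb)^{-1/4}.\tag{1.1}$$

If $\sqrt T\rho\to0$, the interval agrees with the benchmark to first order. Protection against a failed learner is then asymptotically free.

Third, both conclusions are sharp for an individual stock, as long as the number of stocks is at most $e^{\sqrt T}$. No uniformly valid procedure improves on the order (1.1), and none reproduces the benchmark unless $\sqrt T\rho\to0$. This remains so when the learner is exactly right. The obstacle is that its correctness cannot be verified.

The number of stocks does not appear in the benchmark standard error. Our results show that it nevertheless decides whether that standard error can be certified.

### Related Literature

Frequentist inference after ML usually rests on approximation and rate conditions for the learner, as in Chen and White (1999), Chernozhukov et al. (2018) and LMNS. The same is true of recent work on Sharpe ratios (Barendse and Cheng, 2026) and forecast comparisons (Quaini, 2026). Allena (2021) takes a Bayesian approach. In this paper, learning rates affect the length of the interval and play no role in its coverage. The highly complex models of Kelly et al. (2024) are therefore admissible learners.

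The closest statistical work concerns distribution-free inference for regression functions. With i.i.d. data and continuous covariates, uniformly valid intervals cannot shrink (Barber, 2020). Lee and Barber (2021) obtain shrinking intervals, with matching lower bounds, when covariate values repeat. Johnson et al. (2024) use pairs of responses to the same input. We borrow their idea of measuring squared error by a product of residuals. Estimating the loss in order to build a confidence set goes back further, to Li (1989) and Robins and van der Vaart (2006). In finance, Lo and MacKinlay (1990) and Conrad and Kaul (1998) relate such products to the dispersion of expected returns.

In our setting covariate values need never repeat, and common shocks dominate the residual products. The contributions are to remove those shocks without trusting a factor model, to recover the benchmark interval exactly, and to determine when this is possible.

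One step of the proof uses exchangeability, as in conformal prediction (Vovk et al., 2005). The lower bound uses the mixture method (Ingster and Suslina, 2003) together with an information bound for banded Wishart matrices. The density factorization behind that bound is standard in decomposable graphical models (Dawid and Lauritzen, 1993). Brennan et al. (2021) study such matrices for a different purpose.

## 2 Background and Intuition

### 2.1 The Model and the Benchmark Interval

We observe an even number $N$ of stocks over $T$ periods. Excess returns satisfy

$$y_{i,t}=g(x_{i,t-1})+e_{i,t},\qquad x_{i,t}\in\mathbb R^d,\qquad |g|\le1.$$

Let $X$ collect all characteristics at dates $0,\dots,T$. The target is the expected portfolio return

$$z=\sum_{i=1}^N w_i\,g(x_{i,T}).$$

The known weights may be any functions of $X$ with $|w_i|\le\bar w_i$, where the $\bar w_i$ are nonrandom and $\sum_i\bar w_i\le1$. Up to scaling, this includes single stocks, equal-weighted indices and long–short decile portfolios. All probabilities average over both characteristics and returns.

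Our persistence condition is

$$\mathbb E\,[g(x_{i,t+j})-g(x_{i,t})]^2\le\Delta(j)^2.\tag{2.1}$$

The known function $\Delta$ takes values in $[0,2]$ and is nondecreasing, and $\Delta(j)/j$ is nonincreasing. The choice $\Delta\equiv2$ imposes nothing.

Condition (2.1) does not involve the dimension. For example, suppose the coordinates of $x_{i,t}$ are independent standard Gaussian AR(1) processes with autocorrelation $1-\psi\in(0,1)$. A Hermite expansion bounds the left side of (2.1) by $2j\psi\,\mathbb E|\nabla g|^2$, whatever $d$ is.

The *learner* supplies a forecast function $\widehat g:\mathbb R^d\to[-1,1]$ and features $\phi:\mathbb R^d\to\mathbb R^J$. The features may be estimated loadings, a network's last layer, or splines. We condition on an independent training sample and treat $\widehat g$ and $\phi$ as fixed. In an exact factor model with independent shocks, other stocks in earlier periods provide such a sample.

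For the length of our interval, though not for its coverage, we use the factor model

$$e_{i,t}=\beta(x_{i,t-1})'v_t+u_{i,t},\qquad \operatorname{Var}(v_t)=I.\tag{2.2}$$

Let $\beta_w=\sum_iw_i\beta(x_{i,T})$ and $\bar v=T^{-1}\sum_tv_t$. When the distribution of characteristics is time-invariant and the ML space contains the loadings, the population version of the leading error in LMNS is $\beta_w'\bar v$. We therefore define the benchmark interval as

$$z+\beta_w'\bar v\ \pm\ q_\alpha|\beta_w|/\sqrt T,\tag{2.3}$$

where $q_\alpha$ is the $1-\alpha/2$ standard normal quantile. An interval *reproduces the benchmark* if its endpoints differ from these by $o_P(T^{-1/2})$.

### 2.2 The Challenge of an Arbitrary Learner

Let $h=g-\widehat g$. An irregular or high-dimensional $h$ looks like idiosyncratic noise. Out-of-sample mean squared error cannot separate the two, because the noise variance is unknown.

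Persistence can separate them. Average a stock's forecast residual over two adjacent windows of length $b$ and multiply the averages. The noise is independent across the windows, so the mean product reveals the size of $h$ up to the drift $\Delta(b)$.

Common factors create a difficulty. The average product has noise of order $(Tb)^{-1/2}$, however many stocks there are. It therefore measures $h$ only to precision $(Tb)^{-1/4}$, which is never smaller than $T^{-1/2}$.

For this reason we hedge the residuals against the features before multiplying. If the hedge works, the precision improves to $(nTb)^{-1/4}$, where $1/n$ bounds the average squared covariance of the hedged returns. If it fails, the products are noisy and the interval widens. The hedge also removes part of $h$. We estimate that part directly, and under a good learner the resulting estimation error is $\beta_w'\bar v$ to first order.

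## 3 The Certified Forecast Confidence Interval

We write $|\cdot|$ for the Euclidean norm and $\|a\|_N^2=|a|^2/N$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

### 3.1 Method

Choose an integer window length $1\le b\le T/2$ and a multiplier $A\ge1$.

**Certification Algorithm.**

**Step 1.** Form $m=\lfloor T/(2b)\rfloor$ blocks of $2b$ periods. Block $k$ starts at date $t_k=2b(k-1)$. Its two residual vectors $r_{k1},r_{k2}\in\mathbb R^N$ have entries

$$r_{ka,i}=\frac1b\sum_{t=t_k+(a-1)b+1}^{t_k+ab}y_{i,t}-\widehat g(x_{i,t_k}),\qquad a=1,2.$$

**Step 2.** Split the stocks into fixed halves $I_1$ and $I_2$. Let $\Phi_{kc}$ have rows $\phi(x_{j,t_k})'$, $j\in I_c$. Define $N\times N$ matrices $\Pi_k$ and $\Pi_k^*$ by fitting a regression on one half and predicting for the other. That is, for $r\in\mathbb R^N$ and $i\notin I_c$,

$$(\Pi_kr)_i=\phi(x_{i,t_k})'\Phi_{kc}^+\,r_{I_c},\qquad(\Pi_k^*r)_i=\phi(x_{i,T})'\Phi_{kc}^+\,r_{I_c},$$

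where $+$ denotes the Moore–Penrose inverse.

**Step 3.** Correct the forecast in each block and average, in the manner of Fama and MacBeth (1973):

$$Z_k=\sum_iw_i\widehat g(x_{i,T})+\tfrac12w'\Pi_k^*(r_{k1}+r_{k2}),\qquad\widetilde z=\frac1m\sum_kZ_k,\qquad\widehat{\rm SE}=\frac1m\Big[\sum_k(Z_k-\widetilde z)^2\Big]^{1/2}.$$

**Step 4.** Compute the products of hedged residuals,

$$Q_k=\frac1N\,r_{k1}'(I-\Pi_k)'(I-\Pi_k)\,r_{k2}.$$

With $\Lambda=\max_k\|I-\Pi_k\|$, $\Lambda_*=1+\max_{k,i}\sum_j|\Pi^*_{k,ij}|$ and $M=\max_k|Z_k-\widetilde z|$, set

$$R=\Big[\frac1m\Big|\sum_kQ_k\Big|+\frac1m\Big(\sum_kQ_k^2\Big)^{1/2}\Big]^{1/2}+\Lambda\Delta(b)+\frac Mm+\frac{\Lambda_*}N.$$

The interval is

$$\mathrm{FCI}=\widetilde z\pm\big(q_\alpha\widehat{\rm SE}+AR\big).\tag{3.1}$$

The first term of $R$ measures the learner's remaining error, and the second allows for drift. The last two guard against dominant blocks and dominant stocks. No retraining is needed. To center the interval at another forecast $\widehat z$, even one trained on the whole panel, add $|\widehat z-\widetilde z|$ to its half-length.

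### 3.2 Theory

Assumption 1 in the appendix collects the conditions for coverage. Besides (2.1) and $|g|\le1$, it requires characteristics that are independent across stocks and share one distribution. Given $X$, the errors must be centered and serially independent, with kurtosis at most $\kappa$ for every portfolio. Let $\mathcal P(\Delta)$ be the class of all such distributions, in every dimension $d$.

**Theorem 1** (Coverage for every learner). *Suppose Assumption 1 holds. For every learner and portfolio as in Section 2.1, and all $N,T,b,A$ as above,*

$$P(z\in\mathrm{FCI})\ \ge\ 1-\alpha-C\big(A^{-1/2}+m^{-1/2}\big),$$

*where $C$ depends only on $\alpha$ and $\kappa$.*

From now on $T\to\infty$. All quantities may vary with $T$, except $\alpha$, $\kappa$ and the constant $C_0$ of Assumption 2. We call a sequence of intervals $\mathcal I$ *honest* if

$$\liminf_{T\to\infty}\ \inf_{\mathcal P(\Delta)}P(z\in\mathcal I)\ge1-\alpha.$$

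By Theorem 1, the interval (3.1) is honest whenever $A\to\infty$ and $m\to\infty$.

Assumption 2 in the appendix describes a good learner in the factor model (2.2). Apart from moment conditions and a bound on the features, it has two parameters.

- The *learning error* $\epsilon$ bounds the $L^2$ distance from $g-\widehat g$ to the span of the features.
- The *effective number of stocks* $n\le N$ is such that the average squared covariance of the $u_{i,t}$ is $O(1/n)$. The features must also track the loadings to precision $n^{-1/4}$ throughout a block.

With independent idiosyncratic shocks and sufficiently accurate features, $n=N$. Weak or omitted factors reduce $n$. We work in the range

$$T^{2/3}\le n\le N\le e^{\sqrt T}.\tag{3.2}$$

**Theorem 2** (Length). *Suppose Assumptions 1 and 2 and (3.2) hold, and $m\to\infty$. Then each of*

$$\widetilde z-z-\beta_w'\bar v,\qquad\widehat{\rm SE}-|\beta_w|/\sqrt T,\qquad R$$

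*is $O_P(\epsilon+\rho_b)+o_P(T^{-1/2})$, uniformly over the distributions, learners and portfolios that satisfy these conditions.*

The condition $\epsilon=o(T^{-1/2})$ does not ask the learner to beat the factor error. Suppose it was trained on $T_0$ periods with a fixed number of factors, whose shocks averaged $\bar v_0$. Suppose also that its error has the method-free form $\|\widehat g-g-\beta'\bar v_0\|_{L^2}=o_P(T^{-1/2})$. Since the features track $\beta$, we may take

$$\epsilon=o_P(T^{-1/2})+O_P(n^{-1/4}T_0^{-1/2}).$$

The last term is $o_P(T^{-1/2})$ once $T_0\gg T/\sqrt n$.

For the converse we give the econometrician a perfect learner. Let $\mathcal P_0(n)\subset\mathcal P(\Delta)$ consist of the distributions that satisfy Assumption 2 with $g=\widehat g=0$, $\beta=\phi=1$, $v_t\sim\mathcal N(0,1)$ and $C_0=10$. For these, Assumption 2 holds with $\epsilon=0$ and every $b$.

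**Theorem 3** (Limits of certification). *Suppose (3.2) holds, $\alpha<1/2$, and the target is one stock, $z=g(x_{1,T})$. Let $\mathcal I$ be any honest sequence of intervals.*

*(a) There is $c>0$, depending only on $\alpha$, such that*

$$\liminf_{T\to\infty}\ \sup_{\mathcal P_0(n)}P\big(\operatorname{length}(\mathcal I)\ge c\,(T^{-1/2}+\rho)\big)\ge\frac{1-2\alpha}2.$$

*(b) If $\sqrt T\rho\not\to0$, then $\mathcal I$ does not reproduce the benchmark uniformly over $\mathcal P_0(n)$.*

The undetectable alternatives in the proof are simple functions of one linear index in a very large number of characteristics. They lie outside the low-complexity setting of LMNS, so the theorem does not contradict their result.

Taking $\Delta\equiv2$ shows that, without persistence, honest intervals for a stock cannot shrink uniformly over $\mathcal P_0(n)$. Since $g$ is constant in that class, part (a) also shows that no procedure can adapt to greater persistence than it assumes.

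### 3.3 How Many Stocks Are Needed?

Let $b^\circ$ be the smaller of $\lceil T/\sqrt n\rceil$ and a minimizer of $\rho_b$.

**Corollary 1.** *Suppose (3.2) holds, $\alpha<1/2$, $C_0\ge10$ and $b=b^\circ$.*

*(a) Use (3.1) with $\alpha/2$ in place of $\alpha$ and a sufficiently large constant $A$. The interval is honest, and under Assumptions 1 and 2 its length is $O_P(T^{-1/2}+\rho+\epsilon)$. For one stock, the order $T^{-1/2}+\rho$ cannot be improved.*

*(b) Fix a sequence $\epsilon=o(T^{-1/2})$. For one stock, an honest interval that reproduces the benchmark uniformly under Assumptions 1 and 2 exists if and only if $\sqrt T\rho\to0$. In that case (3.1), with $A\to\infty$ slowly enough, does so for every portfolio.*

To interpret the threshold, take

$$\Delta(j)=\min\{2,\ T^{-1/2}(j/H)^s\}$$

for a fixed $s\in(0,1]$. Here $H$ is the time an expected return needs to move by about one standard error. The condition $\sqrt T\rho\to0$ requires an integer $b\le T$ with $b/H\to0$ and $nb/T\to\infty$. It is therefore equivalent to

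$$H\to\infty\qquad\text{and}\qquad\frac{n}{T/H}\to\infty.$$

Returns must be sampled often relative to $H$. In addition, the effective number of stocks must be large relative to the number of spells of length $H$ in the sample.

In the autoregressive case, $\Delta(j)=\min\{2,\Delta_1\sqrt j\}$ with $\Delta_1\le1$. The optimal length is then of order

$$T^{-1/2}+\Delta_1+\Delta_1^{1/3}(nT)^{-1/6},$$

which does not involve the number of characteristics.

## 4 Uncertainty Aversion Under Certified Forecasts

Following Garlappi et al. (2007) and LMNS, consider an investor who maximizes the worst case of $\omega\mu-\gamma\sigma^2\omega^2/2$ over $\mu$ in the FCI. Here $\gamma$ is risk aversion and the variance $\sigma^2$ is known. If $\widehat c$ is the half-length of (3.1), her position and worst-case utility are

$$\omega^{\rm NH}=\frac{\operatorname{sgn}(\widetilde z)(|\widetilde z|-\widehat c)_+}{\gamma\sigma^2},\qquad\underline U=\frac{(|\widetilde z|-\widehat c)_+^2}{2\gamma\sigma^2}.$$

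Whenever $z\in\mathrm{FCI}$, her true mean–variance utility is at least $\underline U\ge0$. Under Assumption 1, this guarantee holds with the probability in Theorem 1 for every learner. Evidence that the learner has failed enters through $R$ and widens her no-holding region.

## 5 Conclusion

Under Assumption 1, a bound on the speed of expected returns can replace all accuracy and complexity conditions on an independently trained learner. The resulting interval has the optimal order of length for an individual stock when the learner is accurate. It reproduces the benchmark in exactly the regime where an honest interval can.

We have not optimized the constant in Theorem 1, and a practical choice of $A$ needs further study. The exogeneity of characteristics, which we share with LMNS, is substantive here. If return shocks move future expected returns, they alter the residual products, and our theorems do not cover that case.

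## A Assumptions

Write $e_t=(e_{1,t},\dots,e_{N,t})'$, and likewise $u_t$. Let $\mathbb E_X$ and $\operatorname{Var}_X$ denote moments given $X$.

**Assumption 1.**

*(i) The histories $(x_{i,0},\dots,x_{i,T})$ are independent across $i$, and all $x_{i,t}$ have the same distribution.*

*(ii) $|g|\le1$, and (2.1) holds for all $i$ and $0\le t<t+j\le T$.*

*(iii) Given $X$, the vectors $e_1,\dots,e_T$ are independent with mean zero. For a constant $\kappa\ge3$ and all $a\in\mathbb R^N$,*

$$\mathbb E_X(a'e_t)^4\le\kappa\,[\mathbb E_X(a'e_t)^2]^2<\infty.$$

**Assumption 2.**

*(i) Model (2.2) holds. The $v_t$ are i.i.d., centered and independent of $X$, with $\mathbb E(a'v_t)^4\le C_0|a|^4$ for all $a$. Given $X$, the pairs $(v_t,u_t)$ are independent over $t$, and $u_t$ is uncorrelated with $v_t$. Moreover,*

$$N^{-2}\,\mathbb E\|\operatorname{Var}_X(u_t)\|_F^2\le C_0/n.$$

*(ii) $\mathbb E\,\phi(x_{i,t})\phi(x_{i,t})'=I_J$ and $\xi:=\sup_x|\phi(x)|^2\le C_0n^{1/3}$.*

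*(iii) There are a vector $\theta$ and a matrix $\Theta$ such that $\|g-\widehat g-\phi'\theta\|_{L^2}\le\epsilon$, $\ \mathbb E|\beta|^4+\mathbb E|\Theta'\phi|^4\le C_0$, and*

$$\mathbb E|\beta(x_{i,t+j})-\Theta'\phi(x_{i,t})|^2\le C_0n^{-1/2}\qquad\text{for }0\le j<2b,\ t+j\le T.$$

The identity matrix in (ii) is a normalization. Regressions of full rank are unchanged by invertible linear transformations of the features.

## B Proofs

The constant $C$ may change from line to line.

### B.1 Proof of Theorem 1

Call a random variable $V$ *$\kappa$-regular* if $\mathbb EV^4\le\kappa(\mathbb EV^2)^2<\infty$.

**Lemma 1.** *(a) Under Assumption 1 and given $X$, linear functions of the errors are $\kappa$-regular, affine functions are $8\kappa$-regular, and each $Q_k$ is $64\kappa^2$-regular.*

*(b) Let $V_1,\dots,V_m$ be independent and $\kappa'$-regular, and let $1\le L\le m$. Let $\tau^2$ be the $L$th largest second moment and $s^2$ the sum of the $m-L$ smallest. Then*

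$$P\Big(\sum_kV_k^2<\tfrac12(L\tau^2+s^2)\Big)\le4\kappa'/L.$$

*Proof.* (a) A sum of independent centered $\kappa$-regular variables with variances $\sigma_t^2$ has fourth moment at most

$$\kappa\sum_t\sigma_t^4+3\sum_{s\ne t}\sigma_s^2\sigma_t^2\le\kappa\Big(\sum_t\sigma_t^2\Big)^2.$$

The affine case follows from $(c+V)^4\le8(c^4+V^4)$.

Next write $Q_k=U_1'U_2$, where $U_1$ and $U_2$ are independent and affine in the errors. Put $\Gamma=\mathbb E_XU_2U_2'=\sum_j\gamma_j\gamma_j'$. Conditioning on $U_1$ gives $\mathbb E_XQ_k^4\le8\kappa\,\mathbb E_X(U_1'\Gamma U_1)^2$. By Minkowski's inequality,

$$[\mathbb E_X(U_1'\Gamma U_1)^2]^{1/2}\le\sqrt{8\kappa}\sum_j\mathbb E_X(\gamma_j'U_1)^2=\sqrt{8\kappa}\,\mathbb E_XQ_k^2.$$

(b) Scale down each $V_k$ whose second moment exceeds $\tau^2$ until that moment equals $\tau^2$. The new sum of squares is no larger than the old one. It has mean $S=L\tau^2+s^2$ and variance at most $\kappa'\tau^2S\le\kappa'S^2/L$. Apply Chebyshev's inequality. ∎

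Let $L=\lfloor\min(A,m)^{1/2}\rfloor$. We may assume that $L$ exceeds any fixed constant depending on $\alpha$ and $\kappa$, since otherwise the theorem holds by enlarging $C$.

**Step 1: conditional means.** Let $h_k$ and $h^*$ be the vectors with entries $h(x_{i,t_k})$ and $h(x_{i,T})$. Define the drift vectors $\delta_{ka}$ by $\mathbb E_Xr_{ka}=h_k+\delta_{ka}$, and put

$$\delta_k^\pm=\tfrac12(\delta_{k1}\pm\delta_{k2}),\qquad D_k=\|\delta_k^+\|_N^2+\|\delta_k^-\|_N^2.$$

Each entry of $\delta_{ka}$ averages increments of $g$ over lags below $2b$. Hence $\mathbb ED_k\le\Delta(2b)^2\le4\Delta(b)^2$.

Let $\mu_k=h_k+\delta_k^+$, whose entries lie in $[-2,2]$. Define the errors left after correction, at the start of the block and at the forecast date, by

$$\eta_k=h_k-\Pi_k\mu_k,\qquad\eta_k^*=h^*-\Pi_k^*\mu_k.$$

Then $z-\mathbb E_XZ_k=w'\eta_k^*$. Since $r_{k1}$ and $r_{k2}$ are independent given $X$,

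$$\mathbb E_XQ_k=\|\eta_k+\delta_k^+\|_N^2-\|(I-\Pi_k)\delta_k^-\|_N^2.$$

The matrix $I-\Pi_k$ has unit diagonal, so $\Lambda\ge1$. Therefore

$$\|\eta_k\|_N^2\le2\,\mathbb E_XQ_k+2\Lambda^2D_k.\tag{B.1}$$

**Step 2: past errors.** Let $\mathcal B_1$ contain the $L$ blocks with the largest $\mathbb E_XQ_k^2$, and let $s_1^2=\sum_{k\notin\mathcal B_1}\mathbb E_XQ_k^2$. Apply Chebyshev's inequality and Lemma 1 given $X$. With probability at least $1-C/L$,

$$\sum_{k\notin\mathcal B_1}\mathbb E_XQ_k\le\sum_{k\notin\mathcal B_1}Q_k+\sqrt L\,s_1\le\Big|\sum_kQ_k\Big|+(\sqrt L+\sqrt{2L})\Big(\sum_kQ_k^2\Big)^{1/2}.$$

By Markov's inequality, $m^{-1}\sum_kD_k\le4L\Delta(b)^2$ with probability at least $1-1/L$. On these events, (B.1) gives

$$\frac1m\sum_{k\notin\mathcal B_1}\|\eta_k\|_N^2\le CLR^2.\tag{B.2}$$

**Step 3: transfer to the forecast date.** Fix $k$ and $i$, and let $I$ be the half containing $i$. Condition on all characteristics of the other half. There is then a fixed function $F$ with $\eta_{k,i}^*=F(x_{i,T})$ and $\eta_{k,j}=F(x_{j,t_k})$ for $j\in I\setminus\{i\}$. By Assumption 1(i), these $N/2$ variables are i.i.d. Hence, with $0/0=0$,

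$$p_{ki}:=\frac{\eta_{k,i}^{*2}}{\eta_{k,i}^{*2}+\sum_{j\in I\setminus\{i\}}\eta_{k,j}^2}\qquad\text{satisfies}\qquad\mathbb E\,p_{ki}\le2/N.$$

If $p_{ki}\le1/2$, then $\eta_{k,i}^{*2}\le2Np_{ki}\|\eta_k\|_N^2$. Otherwise $|\eta_{k,i}^*|\le2\Lambda_*\le4\Lambda_*p_{ki}$. In both cases,

$$|\eta_{k,i}^*|\le(2Np_{ki})^{1/2}\|\eta_k\|_N+4\Lambda_*p_{ki}.$$

With probability at least $1-1/L$, we have $m^{-1}\sum_{k,i}\bar w_ip_{ki}\le2L/N$. The Cauchy–Schwarz inequality and (B.2) then yield

$$\frac1m\sum_{k\notin\mathcal B_1}|z-\mathbb E_XZ_k|\le(4L)^{1/2}(CLR^2)^{1/2}+\frac{8L\Lambda_*}N\le CLR.\tag{B.3}$$

**Step 4: sampling error.** Work conditionally on $X$ and let $W_k=Z_k-\mathbb E_XZ_k$. Let $\mathcal B_2$ contain the $2L$ blocks with the largest variances, and let $\tau^2$ be the smallest of those variances. Let $G$ be the complement of $\mathcal B_1\cup\mathcal B_2$, and put $s^2=\sum_{k\in G}\mathbb E_XW_k^2$. Since $L^2\le m$, we have $|G|\ge(1-3/L)m\ge m/2$.

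Pair the blocks in $\mathcal B_2$. The $L$ differences of paired $Z_k$ are independent and $8\kappa$-regular. Each has second moment at least $2\tau^2$ and absolute value at most $2M$. By Lemma 1(b), with probability at least $1-C/L$,

$$\tau\le2M.\tag{B.4}$$

Let $\mathsf P$ be the orthogonal projection in $\mathbb R^G$ onto the span of the constant vector and $(\mathbb E_XZ_k)_{k\in G}$. Then

$$m^2\widehat{\rm SE}^2\ge|W_G|^2-|\mathsf PW_G|^2.$$

We have $\operatorname{Var}_X|W_G|^2\le\kappa\tau^2s^2$ and $\mathbb E_X|\mathsf PW_G|^2\le2\tau^2$. So with probability at least $1-C/L$, the right side is at least $s^2-\sqrt L\tau s-L\tau^2$. When $s\ge2\sqrt L\tau$, this is at least $(s-2\sqrt L\tau)^2$. Thus in all cases

$$s\le m\,\widehat{\rm SE}+2\sqrt L\,\tau.\tag{B.5}$$

If $s>L\tau$, then $\sum_G\mathbb E_X|W_k|^3/s^3\le\kappa^{3/4}/L$. The Berry–Esseen theorem gives $|\sum_GW_k|\le(1-3/L)q_\alpha s$ with probability at least $1-\alpha-C/L$. If $s\le L\tau$, Chebyshev's inequality gives $|\sum_GW_k|\le L^{3/2}\tau$ with probability at least $1-1/L$. Combining either bound with (B.4) and (B.5), we obtain, with probability at least $1-\alpha-C/L$,

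$$\frac1{|G|}\Big|\sum_{k\in G}W_k\Big|\le q_\alpha\widehat{\rm SE}+CL^{3/2}M/m.\tag{B.6}$$

Finally, the average of $Z_k$ over $G$ differs from $\widetilde z$ by at most $6LM/m$. Together with (B.3) and (B.6), this gives

$$|\widetilde z-z|\le q_\alpha\widehat{\rm SE}+CL^{3/2}R$$

with probability at least $1-\alpha-C/L$. For large $L$ we have $CL^{3/2}\le L^2\le A$. ∎

### B.2 Proof of Theorem 2

Put $\bar\rho=\epsilon+\rho_b$. Let $\Phi_k$ and $\Phi^*$ be the $N\times J$ feature matrices at dates $t_k$ and $T$. All constants below depend only on $C_0$, which gives the uniformity.

**Step 1: the regressions.** We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Take independent positive semidefinite $J\times J$ matrices of norm at most $c$ whose expectations sum to $I_J$. Their sum has an eigenvalue outside $[1/2,3/2]$ with probability at most $2Je^{-1/(10c)}$.

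Let $\mathcal E_{kc}$ be the event that all eigenvalues of $(2/N)\Phi_{kc}'\Phi_{kc}$ lie in $[1/2,3/2]$, and let $\mathcal E=\bigcap_{k,c}\mathcal E_{kc}$. Since $J\le\xi$ and $m\le N^{3/2}$,

$$P(\mathcal E^c)\le4m\xi\, e^{-N/(20\xi)}\to0.$$

On $\mathcal E$, we have $\Pi_k\Phi_k=\Phi_k$, $\Pi_k^*\Phi_k=\Phi^*$ and $\Lambda\le3$. Each row of $\Pi_k^*$ has squared norm at most $4\xi/N$. Hence

$$|\Pi_k^{*\prime}w|^2\le4\xi/N,\qquad\Lambda_*/N\le(1+\sqrt{2\xi})/N=O(N^{-5/6})=o(T^{-1/2}).\tag{B.7}$$

**Step 2: bias.** Let $\nu_k=\mu_k-\Phi_k\theta$, so that $\mathbb E\|\nu_k\|_N^2\le C\bar\rho^2$. On $\mathcal E$,

$$\eta_k^*=(h^*-\Phi^*\theta)-\Pi_k^*\nu_k.$$

For $i\notin I_c$, the coefficient $\Phi_{kc}^+\nu_{k,I_c}$ and the event $\mathcal E_{kc}$ are independent of $x_{i,T}$. On $\mathcal E_{kc}$, that coefficient has squared norm at most $4\|\nu_k\|_N^2$. Because $\mathbb E\phi\phi'=I_J$, it follows that $\mathbb E[\eta_{k,i}^{*2}1_{\mathcal E}]\le C\bar\rho^2$. Using $|w_i|\le\bar w_i$,

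$$\mathbb E[(w'\eta_k^*)^21_{\mathcal E}]\le C\bar\rho^2.\tag{B.8}$$

**Step 3: unhedged risk.** For $t$ in block $k$, let $B_t$ have rows $[\beta(x_{i,t-1})-\Theta'\phi(x_{i,t_k})]'$. Then

$$e_t=\Phi_k\Theta v_t+\widetilde u_t,\qquad\widetilde u_t=B_tv_t+u_t.$$

The rows of $B_t$ are independent and have bounded fourth moments. Assumption 2(iii) therefore gives

$$\mathbb E\|B_tB_t'\|_F^2\le\mathbb E\|B_t\|_F^4\le C(N^2/n+N)\le CN^2/n.$$

Since $\operatorname{Var}_X(\widetilde u_t)=B_tB_t'+\operatorname{Var}_X(u_t)$,

$$\chi_k:=\frac1{bN}\sum_{t\text{ in block }k}\|\operatorname{Var}_X(\widetilde u_t)\|_F\qquad\text{satisfies}\qquad\mathbb E\chi_k^2\le C/n.\tag{B.9}$$

**Step 4: center and standard error.** Let $\bar v_k$ be the mean of $v_t$ over block $k$, and let $\widetilde\beta=\Theta'\Phi^{*\prime}w$. Then $|\beta_w|=O_P(1)$ and $|\widetilde\beta-\beta_w|=O_P(n^{-1/4})$. On $\mathcal E$,

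$$Z_k=z+\widetilde\beta'\bar v_k-w'\eta_k^*+\zeta_k,\qquad\zeta_k=\frac1{2b}\sum_{t\text{ in block }k}w'\Pi_k^*\widetilde u_t.$$

Given $X$, the $\zeta_k$ are independent and centered. By (B.7) and (B.9), $\mathbb E[\zeta_k^21_{\mathcal E}]\le\xi\,\mathbb E\chi_k/b=o(1/b)$. Hence both $m^{-1}\sum_k\zeta_k$ and $m^{-1}(\sum_k\zeta_k^2)^{1/2}$ are $o_P(T^{-1/2})$.

Since $2mb/T\to1$, a conditional variance calculation gives

$$\frac1m\sum_k\widetilde\beta'\bar v_k=\beta_w'\bar v+o_P(T^{-1/2}).$$

With (B.8), this proves the claim about $\widetilde z$.

Given $X$, the variables $\sqrt{2b}\,\widetilde\beta'\bar v_k$ are i.i.d., with variance $|\widetilde\beta|^2$ and fourth moment at most $C|\widetilde\beta|^4$. Their sample variance is thus $|\widetilde\beta|^2(1+o_P(1))$, and their largest absolute value is $O_P(m^{1/4})$. Both $m\widehat{\rm SE}$ and $M$ are seminorms of $(Z_k)$ that vanish on constants and are bounded by the Euclidean norm. The triangle inequality shows that $\widehat{\rm SE}-|\beta_w|/\sqrt T$ and $M/m$ are both $O_P(\bar\rho)+o_P(T^{-1/2})$.

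**Step 5: the residual products.** On $\mathcal E$, the vectors $(I-\Pi_k)r_{ka}$ have conditional means $f_{ka}=(I-\Pi_k)(\nu_k\pm\delta_k^-)$. Their conditional covariances $\Omega_{ka}$ involve only $\widetilde u_t$, and satisfy

$$\|\Omega_{ka}\|_F/N\le\omega_k:=9\chi_k/b.$$

Let $a_k=\|f_{k1}\|_N^2+\|f_{k2}\|_N^2$, so that $\mathbb E[a_k1_{\mathcal E}]\le C\bar\rho^2$. Then $|\mathbb E_XQ_k|\le a_k$, and

$$\operatorname{Var}_XQ_k=N^{-2}\big[f_{k1}'\Omega_{k2}f_{k1}+f_{k2}'\Omega_{k1}f_{k2}+\operatorname{tr}(\Omega_{k1}\Omega_{k2})\big]\le(a_k+\omega_k)^2.$$

Each of $m^{-1}|\sum_kQ_k|$ and $m^{-1}(\sum_kQ_k^2)^{1/2}$ therefore has conditional mean at most

$$\frac2m\sum_ka_k+\frac1m\Big(\sum_k\omega_k^2\Big)^{1/2}=O_P\big(\bar\rho^2+(nmb^2)^{-1/2}\big)=O_P(\bar\rho^2).$$

The other three terms of $R$ were bounded in Steps 1 and 4. ∎

### B.3 Proof of Theorem 3

Let $d_H$ denote the $L^2$ distance between square roots of densities. We use four standard facts. It does not increase under a Markov kernel. It bounds the total variation distance. Its square is at most twice that distance. Finally, $\mathbb P_1(E)^{1/2}\le\mathbb P_0(E)^{1/2}+d_H$ for every event $E$.

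The first lemma shows that chance autocovariances of many weak factors can hide a persistent signal.

**Lemma 2.** *Let $f_1,\dots,f_T$ be i.i.d. $\mathcal N(0,I_n)$, and suppose $\ell\ge1$ and $n\ge2\ell+10$. Let $F=(f_s'f_t)_{0\le t-s<\ell}$, and let $F+\tau$ be obtained by adding $\tau\ge0$ to every entry. For an absolute constant $C$,*

$$d_H(F,F+\tau)\le C\tau\sqrt{T\ell/n}.$$

*Proof.* For each $t$, put $j_t=\min(t,\ell)-1$ and $k_t=n-j_t$. Let $\Gamma_t$ be the Gram matrix of the $j_t$ vectors preceding $f_t$, and let $a_t$ collect their inner products with $f_t$. Put $S_t=F_{tt}-a_t'\Gamma_t^{-1}a_t$. Terms involving $\Gamma_1$ are omitted.

Given $f_1,\dots,f_{t-1}$, the variables $a_t\sim\mathcal N(0,\Gamma_t)$ and $S_t\sim\chi^2_{k_t}$ are independent. So $F$ has density

$$p(F)\propto\prod_t(\det\Gamma_t)^{-1/2}\,S_t^{k_t/2-1}\,e^{-F_{tt}/2}$$

on the open set $\mathcal O$ where all consecutive principal submatrices inside the band are positive definite.

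Let $\partial$ denote differentiation in the direction that raises every entry at unit rate. Then

$$\partial\log\det\Gamma_t=\gamma_t:=\mathbf 1'\Gamma_t^{-1}\mathbf 1,\qquad\partial S_t=(1-\mathbf 1'\Gamma_t^{-1}a_t)^2.$$

Hence $\partial\log p=\frac12\sum_tU_t$, where

$$U_t=\frac{k_t-2}{S_t}\,(1-\mathbf 1'\Gamma_t^{-1}a_t)^2-1-\gamma_t.$$

Given the past, $\mathbf 1'\Gamma_t^{-1}a_t\sim\mathcal N(0,\gamma_t)$. The inverse moments of the chi-squared distribution show that $U_t$ has conditional mean zero and conditional variance

$$\frac{k_t-2}{k_t-4}(1+6\gamma_t+3\gamma_t^2)-(1+\gamma_t)^2\le C(n^{-1}+\gamma_t+\gamma_t^2).$$

For a standard $j\times j$ Wishart matrix $\Gamma$ with $n$ degrees of freedom, $\mathbf 1'\Gamma^{-1}\mathbf 1$ is distributed as $j/\chi^2_{n-j+1}$ (Muirhead, 1982, Theorem 3.2.12). Thus $\mathbb EU_t^2\le C\ell/n$. Since the $U_t$ are martingale differences,

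$$\mathbb E\,\partial\log p=0,\qquad\mathbb E(\partial\log p)^2\le CT\ell/n.$$

It remains to check the boundary of $\mathcal O$. Each line in the direction of $\partial$ meets $\mathcal O$ in an open half-line or not at all. On that half-line $p$ is smooth and vanishes at infinity. Since $\partial p$ is integrable, $p$ has a nonnegative limit at the endpoint of almost every half-line. The integral of these limits is proportional to $-\int_{\mathcal O}\partial p=0$, so they vanish almost everywhere.

Consequently $\sqrt p$, extended by zero, is locally absolutely continuous on almost every such line. Therefore

$$d_H\le\tau\|\partial\sqrt p\|_{L^2}=\tfrac\tau2\,[\mathbb E(\partial\log p)^2]^{1/2}.\qquad∎$$

**Lemma 3.** *Suppose (3.2) holds, $\rho\ge c_1T^{-1/2}$ for a fixed $c_1>0$, and $0<\lambda\le\rho/10$. For large $T$, there are a mixture $\mathbb P_0$ of members of $\mathcal P_0(n)$ and a mixture $\mathbb P_1$ of members of $\mathcal P(\Delta)$, both with $\beta=1$ and $v_t\sim\mathcal N(0,1)$, such that:*

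*(i) the laws of the data satisfy $d_H\le C(\lambda/\rho)^2+o(1)$, for an absolute constant $C$;*

*(ii) under $\mathbb P_1$, $z=\lambda\varsigma$ with probability $1-o(1)$, where $\varsigma$ is independent of $(v_t)$ and is either standard normal or a fair sign;*

*(iii) under both, the mean $\bar y$ of all returns satisfies $\mathbb E(\bar y-\bar v)^2\le\lambda^2/N+2/(NT)$.*

*Proof.* Let $\ell$ be the smallest positive integer with $\Delta(\ell)\ge\rho/2$. For large $T$ it exists and is at most $T$. Otherwise $\rho\le\rho_T$ would give $\rho<2n^{-1/4}T^{-1/2}$, contrary to $\rho\ge c_1T^{-1/2}$.

**Characteristics.** Take a Gaussian moving average with unit variance and weights proportional to $\min(l,\ell+1-l)$, $l=1,\dots,\ell$. Its autocorrelation $c(j)$ vanishes for $|j|\ge\ell$. Before normalization, the weights have squared sum at least $\ell^3/12$, and their first differences have squared sum at most $2\ell$. Hence

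$$[2-2c(j)]^{1/2}\le5\min(j/\ell,1),\qquad j\ge1.\tag{B.10}$$

Let every coordinate of every stock's characteristics be an independent copy of this process.

For orthonormal $\vartheta_0,\dots,\vartheta_n\in\mathbb R^d$, put $s_{i,t,k}=\vartheta_k'x_{i,t}$. For each fixed frame $(\vartheta_k)$, these form independent copies of the same process across $(i,k)$. Both mixtures draw the frame uniformly at random.

We claim that the array $s$ becomes independent of $X$, in total variation, as $d\to\infty$ with $N,T,n$ fixed. View $X$ as an $N(T+1)\times d$ matrix. Given $X$, the array $s$ is distributed as $(XX'/d)^{1/2}\sqrt d\,O$, where $O$ is a corner of fixed size of a Haar orthogonal $d\times d$ matrix. The matrix $\sqrt d\,O$ converges in total variation to a matrix of independent standard normals (Diaconis et al., 1992). Also, $XX'/d$ converges to the positive definite covariance matrix of a column of $X$. So the conditional law of $s$ converges to its unconditional law, which proves the claim.

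Below, returns are functions of $s$ and of shocks independent of $(X,s)$. We choose $d$ so large that the error in the claim is $o(1)$. It then suffices to bound $d_H$ between the two marginal laws of the returns. Let $\varepsilon_{i,t}$ be i.i.d. standard normal.

**Case $\ell=1$.** Under $\mathbb P_1$, take $g(x)=\lambda\operatorname{sgn}(\vartheta_0'x)$ and $u_{i,t}=\varepsilon_{i,t}$. Under $\mathbb P_0$, take $g=0$ and let $u_{i,t}$ be $\varepsilon_{i,t}$ plus $\lambda$ times an independent fair sign. The returns have the same law in both cases.

Since $\lambda\le3/10$ and $2\lambda\le\Delta(1)$, Assumption 1(ii) holds. The errors have kurtosis at most 3 in every direction. Under $\mathbb P_0$, we have $N^{-2}\|\operatorname{Var}_X(u_t)\|_F^2\le4/N$. So both models lie in the required classes.

**Case $\ell\ge2$.** From $\rho\le\rho_{\ell-1}$ and $\Delta(\ell-1)<\rho/2$, we obtain

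$$nT\ell\rho^4\le32.\tag{B.11}$$

In particular $\ell=O(T/n)=o(n)$, so Lemma 2 applies for large $T$. With $f_t$ as in that lemma, use in both models

$$u_{i,t}=\varepsilon_{i,t}+n^{-1/2}\sum_{k=1}^ns_{i,t-1,k}\,f_{t,k}.$$

For a fixed frame, the errors are Gaussian given $X$. The entries of $\operatorname{Var}_X(u_t)$ have second moment $1/n$ off the diagonal and at most 6 on it. So Assumptions 1(iii) and 2(i) hold.

Under $\mathbb P_0$, take $g=0$. Under $\mathbb P_1$, let $g(x)$ be $\lambda\vartheta_0'x$ truncated to $[-1,1]$. By (B.10), its increments at lag $j$ have root mean square at most

$$5\lambda\min(j/\ell,1)\le\Delta(\ell)\min(j/\ell,1)\le\Delta(j).$$

The truncation binds somewhere with probability at most $2N(T+1)e^{-1/(2\lambda^2)}$. This is $o(1)$ by (3.2), since (B.11) gives $\lambda^{-2}\ge\sqrt{nT}$. We may therefore ignore it.

Given $(v_t,f_t)_{t\le T}$, the return histories of the stocks are then i.i.d. Gaussian, with mean $(v_t)$ and covariances

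$$1\{s=t\}+c(s-t)\,\frac{f_s'f_t+\tau}n.$$

Here $\tau=0$ under $\mathbb P_0$ and $\tau=n\lambda^2$ under $\mathbb P_1$. The two laws are thus obtained from $F$ and $F+n\lambda^2$ by the same Markov kernel. Lemma 2 and (B.11) give

$$d_H\le C\lambda^2\sqrt{nT\ell}\le C(\lambda/\rho)^2.$$

This proves (i) in both cases, and (ii) holds by construction. For (iii), fix the frame. The $u_{i,t}$ are unconditionally uncorrelated, have variance at most 2, and are centered given $X$. The terms $g(x_{i,t})$ are centered, independent across stocks, and have variance at most $\lambda^2$. ∎

**Proof of part (a).** Fix a small $a\in(0,1/10]$. If $\rho\ge T^{-1/2}$, apply Lemma 3 with $\lambda=a\rho$. Otherwise put $\lambda=aT^{-1/2}$, and compare $g=0$ with $g\equiv\lambda$ under the errors $v_t+\varepsilon_{i,t}$. This amounts to shifting the factor mean, so $d_H\le a/2$.

In either case,

$$\lambda\ge\tfrac a2(T^{-1/2}+\rho),\qquad d_H\le Ca+o(1),\qquad\mathbb P_1(|z|<a\lambda)\le a+o(1).$$

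Let $E=\{0\in\mathcal I,\ \operatorname{length}(\mathcal I)<a\lambda\}$. On $E$, either $z\notin\mathcal I$ or $|z|<a\lambda$. Honesty therefore gives $\mathbb P_1(E)\le\alpha+a+o(1)$. Under $\mathbb P_0$ the target is zero, so honesty also gives

$$\mathbb P_0(\operatorname{length}(\mathcal I)<a\lambda)\le\alpha+\mathbb P_0(E)+o(1)\le2\alpha+Ca+o(1).$$

Choose $a$ with $Ca\le(1-2\alpha)/2$. Since $\mathbb P_0$ is a mixture over $\mathcal P_0(n)$, part (a) follows with $c=a^2/2$.

**Proof of part (b).** Pass to a subsequence on which $\rho\ge c_1T^{-1/2}$. Apply Lemma 3 with $\lambda=aT^{-1/2}$, where $0<a\le c_1/10$. By (iii), $\bar y=\bar v+o_P(T^{-1/2})$ under both mixtures.

Suppose $\mathcal I$ reproduces the benchmark uniformly over $\mathcal P_0(n)$. Then, for some sequence $\iota_T\to0$, the observable event

$$E=\big\{\mathcal I\not\subset[\,\bar y\pm(q_\alpha+\iota_T)T^{-1/2}\,]\big\}$$

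satisfies $\mathbb P_0(E)\to0$. By (i), $\mathbb P_1(E)\le Ca^4/c_1^4+o(1)$.

Let $\mathsf Z$ be standard normal and independent of $\varsigma$, and let $\varphi$ be its density. By (ii) and a Taylor expansion,

$$\begin{aligned}\mathbb P_1(z\in\mathcal I)&\le P(|\mathsf Z-a\varsigma|\le q_\alpha)+Ca^4/c_1^4+o(1)\\&=1-\alpha-q_\alpha\varphi(q_\alpha)\,a^2+O(a^4)+o(1).\end{aligned}$$

For small fixed $a$, this contradicts honesty. ∎

### B.4 Proof of Corollary 1

The choice $b=b^\circ$ gives $m\to\infty$ and $\rho_b\le\rho+n^{-1/8}T^{-1/2}$. Part (a) then follows from Theorems 1, 2 and 3(a).

For part (b), suppose $\sqrt T\rho\to0$. Theorem 2 gives $R=o_P(T^{-1/2})$ uniformly. Hence there is a deterministic sequence $A\to\infty$ with $AR=o_P(T^{-1/2})$ uniformly. The resulting interval is honest by Theorem 1 and reproduces the benchmark by Theorem 2. The converse is Theorem 3(b). ∎
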